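# A Staleness Threshold for Federated Learning with Timely Update Dissemination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous Federated Learning (FL) mixes each uploaded model into the global model and rejects uploads whose staleness exceeds a bound $\tau$. FedASMU and FedSSMU also learn the mixing weights and let devices merge a fresh global model during local training. We determine how far such tuning can go. We consider $m$ devices with $L$-smooth, $\mu$-strongly convex losses, where $L\ge8\mu$, and gradient heterogeneity $\mathcal V$. Gradients are exact, the learning rate is a common constant $\eta\le1/L$, and local training ends with a gradient step. As the number $T$ of uploads grows, the best worst-case error has three regimes. For $\tau\le m-2$ and unlimited merging, it is $\Theta\big(L\mathcal V^2(m-\tau)^3/(\mu^2m^2T^2)\big)$, and the order $T^{-2}$ is attainable without merging. For $\tau=m-1$ and $q$ merges per upload, it is of order $T^{-2q-2}$. For $\tau\ge m$, it is exponentially small. The lower bounds hold on one explicit instance for every choice of devices, weights, request times and numbers of local steps, even with full knowledge of the losses. Thus, these update rules need stale models to converge linearly, and dissemination improves the polynomial exponent at exactly one value of $\tau$.

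## 1 Introduction

Federated Learning (FL) trains a shared model on data that remain on edge devices. The devices differ in speed, which makes synchronous training slow. They also differ in their data, so their gradients disagree even at the optimal model.

Asynchronous FL addresses the first difficulty by aggregating each upload when it arrives [3]. The upload may then be based on an old global model. This staleness is usually treated as a source of error, to be discounted or capped.

Jia et al. [1], extending [2], develop this approach in FedASMU and its synchronous counterpart FedSSMU. The server enforces a staleness bound $\tau$ and learns the weight of each upload. Each device learns when to request a fresh global model and how strongly to merge it. Their analysis gives no lower bound, so it leaves open what better choices of these controls could achieve.

We answer this question for smooth, strongly convex losses, exact gradients and a common constant learning rate. The starting observation is that heterogeneous gradients are guaranteed to cancel only when all $m$ of them are evaluated at the optimum. A bound $\tau<m$ removes a model from use before all devices have reported on it. We show that mixing weights cannot repair this, and that device-side merging can compensate for only one missing device.

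Our contributions are as follows. They concern the update rules of Section 3, with $L\ge8\mu$.

- We prove a lower bound of order $L\mathcal V^2(m-\tau)^3/(\mu^2m^2T^2)$ for $\tau\le m-2$, after an explicit burn-in. It holds for every run on one instance, with any number of merges.
- We match this bound up to an absolute constant as $T\to\infty$, using $\tau-1$ merges per upload. A schedule without merges loses at most a further factor $\min\{L/\mu,\ m/(m-\tau)\}$.
- We show that at $\tau=m-1$ the optimal order in $T$ is $T^{-2q-2}$ with $q$ merges. Consequently, linear convergence on all instances is possible exactly when $\tau\ge m$ if $q$ is finite, and exactly when $\tau\ge m-1$ if merging is unlimited.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 gives the lower bound, and Section 5 the matching schedules. Section 6 discusses their scope, and Section 7 concludes. The proofs are in the Appendix.

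## 2 Related Work

Analyses of asynchronous SGD bound the harm caused by delays [4, 5]. Delay can also act as momentum [6]. Incremental aggregated methods converge linearly by storing information for every component [7, 8], and one of our schedules adapts their averaging of the last $m$ iterates. Ryu [9] and Malitsky and Tam [10] show that exact frugal resolvent splitting needs memory that grows with the number of operators. These impossibility results are close in spirit to ours, but they concern stationary iterations and give no error rates. Recent lower bounds for local training treat fixed synchronous methods [11, 12].

The closest quantitative results concern permutation-based SGD with a constant step size, which is a special case of our model with $\tau=1$. For arbitrary permutations, Rajput et al. [13] prove a squared-distance bound $\Omega(1/(mT^2))$. Cha et al. [14] prove the loss bound $\Omega(L\mathcal V^2/(\mu^2T^2))$, and a bound $m$ times larger for random reshuffling. We borrow from [13] the idea of a quantity that every ordering pushes in the same direction. We borrow from [15] the use of a piecewise quadratic loss to turn fluctuations into drift. Our upper bounds use standard tools from the analysis of reshuffling [14, 16].

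These lower bounds leave two gaps:

1. **Restricted controls.** They do not cover arbitrary time-varying weights combined with merges during local training.
2. **No dependence on staleness.** They do not describe the range between sequential updates ($\tau=1$) and gradient descent ($\tau=m$).

To our knowledge, the threshold, the cubic dependence on $m-\tau$ and the exponent $2q+2$ are new.

## 3 System Model and Motivation

**Table 1.** Main notation.

| Notation | Definition |
|---|---|
| $m$; $T$ | Number of devices; number of global rounds (uploads) |
| $\tau$; $q$ | Staleness bound; maximum number of merges per upload |
| $\boldsymbol w_t$; $\boldsymbol w^*$ | Global model of version $t$; optimal model |
| $\eta$; $\theta$ | Learning rate; $\theta=\eta\mu$ |
| $k$; $\varphi$ | $k=m-\tau$; $\varphi=k^{3/2}/m$, for $\tau<m$ |

### 3.1 System Model

There are $m\ge2$ devices with equally large datasets. The goal is to minimize $\mathcal F=\frac1m\sum_i\mathcal F_i$, whose minimum is $\mathcal F^*$. A *step* of Device $i$ applies
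$$S_i(\boldsymbol v)=\boldsymbol v-\eta\nabla\mathcal F_i(\boldsymbol v),\qquad 0<\eta\le1/L.$$

*Session* $t$ is the local training aggregated in global round $t$, for $0\le t<T$. As in [1], version $o$ has staleness $t-o+1$. The *window* of session $t$ consists of the models $\boldsymbol w_o$ with $\max\{0,t-\tau+1\}\le o\le t$.

In a **$(\tau,q)$-run**, each session proceeds as follows.

- **Step ①.** A device $i_t$ initializes $\boldsymbol v$ to a model in the window.
- **Step ②.** It performs a finite sequence of steps and merges, ending with a step. There are at most $q$ merges, each of the form
$$\boldsymbol v\leftarrow(1-\beta)\boldsymbol v+\beta\boldsymbol w_g,\qquad\beta\in[0,1],\quad\boldsymbol w_g\text{ in the window}.\tag{1}$$
- **Step ③.** It uploads the result $\boldsymbol u_t$, and the server sets
$$\boldsymbol w_{t+1}=(1-\alpha_t)\boldsymbol w_t+\alpha_t\boldsymbol u_t,\qquad\alpha_t\in[0,1].\tag{2}$$

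The output $\hat{\boldsymbol w}$ is any convex combination of $\boldsymbol w_0,\dots,\boldsymbol w_T$. We allow $q=\infty$. All choices may be random and may depend on the losses.

### 3.2 Motivation

Equations (1) and (2) are the device and server rules of FedASMU and FedSSMU. A discarded upload corresponds to $\alpha_t=0$, and one merge per session corresponds to $q=1$. The learned weight formulas and request policies of [1] only select among runs. A lower bound for all runs therefore also limits every replacement for those components.

## 4 Limits of Timely Update Dissemination

We first describe the hard instance and then state the bound.

### 4.1 Overall Construction

Let $L\ge8\mu$ and $\rho=\sqrt{L/\mu-2}$. Write $\boldsymbol w=(z,y)\in\mathbb R^m\times\mathbb R$, and let $K$ be the convex cone $\{\rho\|z\|\le y\}$. With $b_i=\mathcal V(\mathbf e_i-\mathbf 1/m)$, define
$$\mathcal F_i(\boldsymbol w)=\frac\mu2\|\boldsymbol w\|^2+\frac{L-\mu}2\operatorname{dist}(\boldsymbol w,K)^2-\langle b_i,z\rangle,\qquad\boldsymbol w_0=(0,\mathcal V/\mu).\tag{3}$$
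Since $\sum_ib_i=0$, we have $\boldsymbol w^*=0$ and $\mathcal F(\boldsymbol w)-\mathcal F^*\ge\mu y^2/2$.

For $y>0$, the middle term of (3) equals $\frac\mu2(\rho\|z\|-y)_+^2$. Differentiating shows that a step of Device $i$ gives
$$z^+=\chi z+\eta b_i,\qquad y^+=(1-\theta)y+\theta(\rho\|z\|-y)_+,\tag{4}$$
for a scalar $\chi\in[1-\eta(L-\mu),1]\subseteq[0,1]$. In particular, $y$ stays positive.

The vector $z$ records how unevenly the devices have contributed to a model. A gradient evaluated at an uneven model pushes $y$ upward, whatever the direction of $z$. Later uploads can cancel the imbalance in $z$, but convex mixing cannot cancel these pushes.

### 4.2 Convergence Analysis

**Assumption 1** (Smoothness). Each $\nabla\mathcal F_i$ is $L$-Lipschitz.

**Assumption 2** (Strong convexity). Each $\mathcal F_i$ is $\mu$-strongly convex.

**Assumption 3** (Heterogeneity). $\|\nabla\mathcal F_i(\boldsymbol w^*)\|\le\mathcal V$ for every $i$.

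Under these assumptions, $S_i$ is $(1-\theta)$-Lipschitz and moves $\boldsymbol w^*$ by at most $\eta\mathcal V$. Hence every model stays within distance $\max\{\|\boldsymbol w_0-\boldsymbol w^*\|,\mathcal V/\mu\}$ of $\boldsymbol w^*$.

Instance (3) satisfies the assumptions, because half the squared distance to a closed convex set is convex and $1$-smooth. It also satisfies $\|\nabla\mathcal F_i-\nabla\mathcal F\|\le\mathcal V$ everywhere, and its gradients are bounded by $(1+L/\mu)\mathcal V$ along every run. It therefore meets the assumptions of [1] as well.

**Theorem 1.** *Let $L\ge8\mu$, $0<\eta\le1/L$ and $1\le\tau\le m-1$. If $\tau=m-1$, let $q$ be finite. Define*
$$p=\begin{cases}1,&\tau\le m-2,\\q+1,&\tau=m-1,\end{cases}\qquad N_0=\begin{cases}m,&\tau\le m/6,\\(40m^2)^{\tau+1},&\tau>m/6.\end{cases}$$
*There is an absolute constant $c>0$ such that, for every $T\ge1$, every $(\tau,q)$-run on instance (3) satisfies*
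$$\mathcal F(\hat{\boldsymbol w})-\mathcal F^*\ \ge\ L\eta^2\mathcal V^2\left(\frac{c\,\varphi}{\eta\mu T+N_0}\right)^{2p}.$$
*In particular, if $\tau\le m-2$ and $T\ge N_0/(\eta\mu)$, then for every $q\le\infty$,*
$$\mathcal F(\hat{\boldsymbol w})-\mathcal F^*\ \ge\ \frac{c^2}4\cdot\frac{L\mathcal V^2(m-\tau)^3}{\mu^2m^2T^2}.\tag{5}$$

The proof is in Appendix A.1. The learning rate may depend on $T$, so (5) covers the choice $\eta=1/\sqrt T$ of [1] for large $T$.

## 5 Schedules That Attain the Limits

We give three schedules. Each works in *cycles* of $m$ global rounds, in which every device uploads once. Let $R=\lfloor T/m\rfloor$.

### 5.1 Below the Threshold

Schedules I and II use $\alpha_t=4/(4+\theta t)$. Session $t$ takes a single step, from a point $\boldsymbol v_t$.

**Schedule I (sliding average).** Draw one uniformly random device order and repeat it in every cycle. With $\boldsymbol w_o=\boldsymbol w_0$ for $o<0$, set
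$$\boldsymbol v_t=\frac1m\sum_{j=0}^{m-1}\boldsymbol w_{t-\min\{j,\tau-1\}},\qquad\bar{\boldsymbol w}_t=\frac1m\sum_{j=0}^{m-1}\boldsymbol w_{t-j},\qquad\boldsymbol x_r=\bar{\boldsymbol w}_{rm}.$$
A device forms $\boldsymbol v_t$ with at most $\tau-1$ merges.

**Schedule II (no merges).** Draw an independent uniformly random order in each cycle, and let $\boldsymbol x_r=\boldsymbol w_{rm}$. The first $\tau$ sessions of cycle $r$ use $\boldsymbol v_t=\boldsymbol x_r$. The remaining $k$ use $\boldsymbol v_t=\boldsymbol w_t$.

Both schedules output the average of $\boldsymbol x_r$ over $R/2\le r<R$, with weights proportional to $\alpha_{rm}$.

### 5.2 At and Above the Threshold

**Schedule III.** A cycle starts from the current global model $\boldsymbol x$ and has a parameter $\varepsilon\in(0,1/m]$. Its $j$-th upload receives weight $\varepsilon/(1-(m-j)\varepsilon)$.

- **Step ①.** Devices $i=1,\dots,m-1$ upload $S_i(\boldsymbol x)$. Call the resulting global model $\boldsymbol w$.
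- **Step ②.** If $\tau\ge m$, Device $m$ uploads $S_m(\boldsymbol x)$.
- **Step ③.** If instead $\tau=m-1$, Device $m$ starts from $\boldsymbol w$. It repeats $q$ times a step followed by a merge of $\boldsymbol w$ with $\beta=1-\varepsilon$. It then takes a final step and uploads.

The output is the global model after $R$ cycles. Step ③ is a fixed-point iteration for an implicit gradient step, as in forward–backward splitting. Each merge gains one order of accuracy in $\varepsilon$.

### 5.3 Convergence Analysis

**Theorem 2.** *Let Assumptions 1–3 hold, and fix $0<\eta\le1/L$ and $\boldsymbol w_0$.*

*(a) For $\tau\le m-1$, Schedule I satisfies*
$$\limsup_{T\to\infty}\ T^2\,\mathbb E[\mathcal F(\hat{\boldsymbol w})-\mathcal F^*]\le100\,\frac{L\mathcal V^2(m-\tau)^3}{\mu^2m^2}.$$
*Schedule II satisfies this bound multiplied by $\min\{L/\mu,\ m/(m-\tau)\}$.*

*(b) For $\tau=m-1$ and finite $q$, Schedule III with suitable parameters has error $O(T^{-2q-2})$. The hidden constant is independent of $T$ but depends on the other parameters. For $q=\infty$, the error can be made exponentially small in $T$.*

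*(c) For $\tau\ge m$, Schedule III with $\varepsilon=1/m$ has error at most $\frac L2(1-\eta\mu)^{2R}\|\boldsymbol w_0-\boldsymbol w^*\|^2$.*

The proof is in Appendix A.2.

## 6 Discussion

**Table 2.** Optimal dependence on $T$, for fixed $\eta\le1/L$ and $L\ge8\mu$.

| Staleness bound | No merges | $q$ merges | Unlimited merges |
|---|---|---|---|
| $\tau\le m-2$ | $T^{-2}$ | $T^{-2}$ | $T^{-2}$ |
| $\tau=m-1$ | $T^{-2}$ | $T^{-2q-2}$ | $e^{-\Omega(T)}$ |
| $\tau\ge m$ | $e^{-\Omega(T)}$ | $e^{-\Omega(T)}$ | $e^{-\Omega(T)}$ |

**Value of dissemination.** For $\tau\le\min\{m/2,m-2\}$, unlimited merging improves the optimal asymptotic error by at most an absolute constant. At $\tau=m-1$, one merge improves $T^{-2}$ to $T^{-4}$. The experiments of [1] happen to use this critical value, with $m=100$ and $\tau=99$, although their neural networks fall outside our assumptions.

**Comparison with earlier bounds.** Take $\tau=1$, $m\ge6$, $\eta=1/L$ and one step per session. The runs then include incremental gradient descent with any order and any step sizes in $[0,1/L]$. For $T\ge mL/\mu$, bound (5) is $\Omega(Lm\mathcal V^2/(\mu^2T^2))$ in dimension $m+1$. Thus, even this endpoint exceeds the arbitrary-permutation bound of [14] by a factor of order $m$.

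**Scope.** We count uploads rather than wall-clock time, and our schedules control the order of arrivals. The lower bound does not cover control variates, negative weights, or learning rates that vary within a run.

The final gradient step in each session, which the algorithms of [1] always take, is essential. Without it, a session could copy an old model back into the window. Two such copies after each gradient upload would preserve both a starting model and a running average, giving gradient descent with $\tau=3$.

**Remaining gaps.** Our burn-in is exponential in $\tau$ when $\tau>m/6$. Below the threshold, with fewer than $\tau-1$ merges, the leading constant is determined only up to the factor in Theorem 2(a). At $\tau=m-1$ with $q\ge1$, only the exponent of $T$ is shown to be sharp.

## 7 Conclusion

For smooth, strongly convex losses, exact gradients and a common constant learning rate, we determined the best convergence order available to the update rules of FedASMU and FedSSMU. A staleness bound $\tau\le m-2$ forces an error of order $T^{-2}$, whose optimal coefficient is cubic in $m-\tau$. Learned weights and extra downloads cannot remove this error. Unlimited dissemination lowers the staleness needed for linear convergence by exactly one.

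## A Appendix

### A.1 Proof of Theorem 1

We first show that a model built mostly from recent uploads must depend on gradients evaluated at uneven models (Lemmas 1 and 2). We then show that this keeps $y$ above a barrier.

**Reductions.** With all other choices frozen, the models depend continuously on the $\alpha_t$. We may therefore assume $\alpha_t<1$.

A run remains valid when $\tau$ increases. If $\tau<\lfloor m/6\rfloor$, replace it by $\lfloor m/6\rfloor$. This preserves $p$ and $N_0$ and reduces $\varphi$ by at most a factor of two. Hence we may assume $\tau\ge m/12$.

**Origins of a model.** Order the steps by session, and then by position within the session. Expanding (1) and (2) writes the input of a step $e$ as a convex combination of $\boldsymbol w_0$ and the outputs of earlier steps. Let $\nu_e$ be the distribution of these coefficients, with $\circ$ standing for $\boldsymbol w_0$. Write $\nu_ef=\sum_{e'}\nu_e(e')f_{e'}$, where the sum includes $\circ$. Define
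$$\pi_e^j=\nu_e(\text{steps of Device }j)+\frac{\nu_e(\circ)}m,\qquad I_e=\|\pi_e-\mathbf 1/m\|,$$
$$X_e=I_e+\tfrac12\nu_eX,\qquad X_\circ=0.$$
Thus $I_e$ is the imbalance of the input of $e$, and $X_e$ adds the discounted imbalance of its ancestors.

**Loads.** Put $A_0=1$, $A_{t+1}=A_t/(1-\alpha_t)$ and $a_t=A_{t+1}-A_t$. Then
$$A_t\boldsymbol w_t=\boldsymbol w_0+\sum_{s<t}a_s\boldsymbol u_s.$$
Define the load vector $P_t$ by
$$P_t^j=\frac1m+\sum_{s<t:\ i_s=j}a_s,$$
with $P_t=P_0$ for $t<0$.

Suppose the input of a step $e$ of session $t$ places weights $c_g$ on the window models $\boldsymbol w_g$, and the rest on earlier steps of that session. Put $C_e=\sum_gc_g/A_g$. Then $\nu_e(\circ)=C_e$. The upload of a session $s<t$ has mass $a_s\sum_{g>s}c_g/A_g$. This is at most $C_ea_s$, with equality when $s\le t-\tau$. Consequently, for all $j$ and $\sigma\le t$,
$$C_eP^j_{t-\tau+1}\ \le\ \pi_e^j\ \le\ C_eP^j_\sigma+\nu_e(\text{steps of Device }j\text{ in sessions}\ge\sigma).\tag{6}$$

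Let $d=\lceil k/4\rceil$. Let $d'=d+1$ if $k\ge2$, and $d'=1$ if $k=1$. In both cases,
$$m-d-d'+2\ge\tau+k/4.\tag{7}$$
Define
$$H_t=d\text{-th largest entry of }P_{t-\tau+1},\qquad\ell_t=d'\text{-th smallest entry of }P_t,$$
and the relative gap $\gamma_t=(1-\ell_t/H_t)_+$. The sequences $H_t$ and $\ell_t$ are nondecreasing, and $\gamma_t=0$ for $t\le0$.

At least $m-d'+1$ entries of $P_t$ are at least $\ell_t$, and $P_{t-\tau}$ differs from $P_t$ in at most $\tau$ entries. By (7) and integrality, $m-d'+1-\tau\ge d$. Hence
$$H_{t-1}\ge\ell_t\ge(1-\gamma_t)H_t.\tag{8}$$

**Lemma 1.** *If $e$ is a step of session $t$ and $0\le\sigma\le t$, then*
$$X_e\ge\Big(\frac{\gamma_\sigma}{4m}\Big)^{p(t-\sigma+1)}\qquad\text{and}\qquad X_e\ge\Big(\frac{\sqrt k\,\gamma_t}{4m}\Big)^p.$$

*Proof.* For the first bound, assume $\xi=\gamma_\sigma/(4m)>0$. Choose $j$ with $P^j_\sigma\le\ell_\sigma$. If $k\ge2$, then $d'\ge2$ and we choose $j\ne i_t$. Let $\omega$ be the last term of (6) for this $j$. By (6),
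$$C_eH_\sigma\le\frac1m+I_e,\qquad\frac1m-I_e\le C_e\ell_\sigma+\omega.$$
Since $\ell_\sigma=(1-\gamma_\sigma)H_\sigma$, we obtain $2I_e+\omega\ge4\xi$. So either $X_e\ge I_e\ge\xi$, or $\omega\ge2\xi$. In the latter case, $X_e\ge\xi X_{e'}$ for some earlier step $e'$ of Device $j$ in a session $\ge\sigma$.

If $k\ge2$, then $e'$ lies in an earlier session, and induction gives $X_e\ge\xi^{t-\sigma+1}$.

If $k=1$, give $e$ the rank $(q+1)(t-\sigma)+1+n$, where $n\le q$ counts the merges before $e$ in its session. If $e$ directly follows another step of its session, then $\pi_e=\mathbf e_{i_t}$ and $I_e\ge1/2\ge\xi$. Otherwise, every possible $e'$ has smaller rank. Induction gives $X_e\ge\xi^{\operatorname{rank}(e)}\ge\xi^{p(t-\sigma+1)}$.

For $k=1$, the second bound is the first with $\sigma=t$. Let $k\ge2$ and $\gamma_t>0$. By (6), at least $d$ entries of $\pi_e$ are at least $C_eH_t$. At least $d$ entries, with indices other than $i_t$, are at most $C_e\ell_t$. Put
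$$U=(C_eH_t-1/m)_+,\qquad U'=(1/m-C_e\ell_t)_+.$$
Then $I_e^2\ge d(U^2+U'^2)$, and
$$U+U'\ge\frac{\ell_t}{H_t}\Big(C_eH_t-\frac1m\Big)+\frac1m-C_e\ell_t=\frac{\gamma_t}m.$$
Thus $I_e\ge\sqrt{d/2}\,\gamma_t/m\ge\sqrt k\,\gamma_t/(4m)$. ∎

**Lemma 2.** *Let $N\ge N_0$ be an integer, and let $e$ be a step of session $s$. Suppose that $\circ$ and the sessions before $s-N$ have total $\nu_e$-mass at most $1/20$. Then*
$$X_e\ge\Big(\frac{\varphi}{2^{18}N}\Big)^p.$$

*Proof.* Suppose the bound fails, and put $\sigma=s-\tau+1$. Since $\varphi\le\sqrt m$ and $N\ge m$, we have $I_e\le2^{-18}/\sqrt m$. In particular $\pi_e\ne\mathbf e_{i_s}$, so $C_e>0$.

Multiply all $a_t$, $P_t$, $H_t$ and $\ell_t$ by $mC_e$. This leaves $\gamma_t$ unchanged. In these units:

- The upload of each session $t<\sigma$ has $\nu_e$-mass $a_t/m$.
- $P_s^j\ge m\pi_e^j$ for $j\ne i_s$.
- The entries of $P_{s-N}$ sum to at most $m/20$.

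As $m-d'+1\ge m/2$, the last fact gives $\ell_{s-N}\le1/10$. It also gives $P_0^j\le1/20$ for all $j$.

*Part 1: $\ell_\sigma\ge0.8$.*

First let $\tau\le m/6$. At most $100m^2I_e^2\le m/24$ entries of $\pi_e$ are below $0.9/m$. Also, $P_\sigma$ and $P_s$ differ in at most $\tau-1$ entries. Allowing for the index $i_s$, at most $m/24+\tau\le k/4<d'$ entries of $P_\sigma$ are below $0.9$. Hence $\ell_\sigma\ge0.9$.

Now let $\tau>m/6$. The choice of $N_0$ gives $X_e<(40m^2)^{-p\tau}$. Hence $I_e\le1/(10m)$, and Lemma 1 gives $\gamma_t\le1/(10m)$ for $\sigma\le t\le s$. At least $m-1$ entries of $P_s$ are at least $0.9$, and therefore so are at least $k\ge d$ entries of $P_\sigma$. Thus $H_s\ge0.9$. Iterating (8) yields
$$\ell_\sigma\ge0.9\Big(1-\frac1{10m}\Big)^\tau\ge0.8.$$

*Part 2: counting crossings.*

For $0\le t<\sigma$, let
$$J_t=[P_t^{i_t},P_{t+1}^{i_t})\cap[\ell_t,H_{t+\tau}).$$
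Fix $\lambda\in(1/2,3/4)$. By Part 1, at least $m-d'+1$ loads pass above $\lambda$ before time $\sigma$. If the $n$-th crossing occurs in session $t$ and $d\le n\le m-d'+1$, then $\ell_t\le\lambda<H_{t+\tau}$. By (7), $\lambda$ belongs to at least $\tau+k/4$ of the sets $J_t$.

By monotonicity, $\lambda$ belongs to at most $\tau$ of the intervals $[H_t,H_{t+\tau})$. Thus every continuous $\psi\ge0$ supported in $[1/2,3/4]$ satisfies
$$\frac k4\int\psi\ \le\ \sum_{0\le t<\sigma}E_t,\qquad E_t=\int_{J_t}\psi-\int_{H_t}^{H_{t+\tau}}\psi.\tag{9}$$

Choose $\psi(\lambda)=\operatorname{dist}(\lambda,Z)$, where
$$Z=(-\infty,\tfrac12]\cup[\tfrac34,\infty)\cup\{H_t:\ s-N\le t\le s,\ t\equiv s\ (\mathrm{mod}\ \tau)\}.$$
The set $Z$ cuts $[1/2,3/4]$ into at most $N/\tau+2\le3N/\tau$ pieces. A piece of length $b$ contributes $b^2/4$ to the integral. By Cauchy–Schwarz,
$$\int\psi\ge\frac{\tau}{192N}.\tag{10}$$
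Moreover, $\psi$ is $1$-Lipschitz and at most $1/8$.

*Part 3: $E_t\le2a_t\gamma_t$.*

If $J_t$ is empty or $\ell_t\ge3/4$, then $E_t\le0$. If $\gamma_t\ge1/4$, then $E_t\le a_t/8\le2a_t\gamma_t$. In the remaining case, $H_t\le\frac43\ell_t\le1$.

In this case $[H_t,H_{t+\tau}]$ meets $Z$. For $t\ge s-N$, this follows from the definition of $Z$ and $t+\tau\le s$. For $t<s-N$, it follows from $H_t\le\frac43\cdot\frac1{10}$.

Write $J_t=[x,x+a)$, with $a\le a_t$. If $x\ge H_t$, then $E_t\le0$. Otherwise, shift $J_t$ to the right by
$$\Delta=H_t-x\le H_t-\ell_t\le\gamma_t.$$
This changes its integral by at most $a\Delta$. The shifted interval $[H_t,H_t+a)$ extends beyond $H_{t+\tau}$ by at most $\Delta$. If it extends beyond at all, it contains a zero of $\psi$, so $\psi\le a$ on it. Therefore $E_t\le2a\Delta\le2a_t\gamma_t$.

*Part 4: conclusion.*

Combining (9), (10), Part 3 and $\tau\ge m/12$ gives
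$$\sum_{t<\sigma}\frac{a_t}m\gamma_t\ge\frac{k\tau}{1536\,mN}\ge\frac k{18432\,N}.$$
The weights $a_t/m$ sum to at most one. Applying Lemma 1 to the last step of each session, and then Jensen's inequality, we get
$$X_e\ge\frac12\sum_{t<\sigma}\frac{a_t}m\Big(\frac{\sqrt k\,\gamma_t}{4m}\Big)^p\ge\frac12\Big(\frac{\varphi}{73728\,N}\Big)^p\ge\Big(\frac{\varphi}{2^{18}N}\Big)^p.$$
This is a contradiction. ∎

**Proof of Theorem 1.** Measure $z$ in units of $\eta\mathcal V$ and $y$ in units of $\rho\eta\mathcal V$. Then (4) gives
$$z^+=\chi z+\mathbf e_i-\mathbf 1/m,\qquad y^+\ge(1-2\theta)y+\theta\|z\|,$$
where $\theta\le1/8$. Let $\delta_e$ be the value of $\|z\|$ at the input of $e$, and let $Y_e$ be the value of $y$ at its output. Set $\delta_\circ=0$ and $Y_\circ=1/(\rho\theta)\ge1$. Expanding the input of $e$ and using $\chi\in[0,1]$ yields
$$I_e\le\delta_e+\nu_e\delta,\qquad Y_e\ge(1-2\theta)\,\nu_eY+\theta\delta_e.\tag{11}$$

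Define $\Gamma_e=\delta_e+\frac12\nu_e\Gamma$, with $\Gamma_\circ=0$. Regard $\nu$ as a nonnegative, strictly triangular matrix whose row $\circ$ is zero. Entrywise,
$$X=\sum_{n\ge0}2^{-n}\nu^nI\ \le\ \Gamma+\nu\Gamma\ \le\ 3\Gamma.\tag{12}$$

Set
$$N=\lceil120\,\theta T\rceil+N_0,\qquad B=\frac1{36}\Big(\frac{\varphi}{2^{18}N}\Big)^p,\qquad B_t=B\Big(2-\frac tT\Big).$$
We claim that $Y_e\ge B_t$ for every step $e$ of every session $t$. Suppose not, and let $e$ be the first violation, in session $s$. All earlier steps, and $\circ$, have $Y\ge B_s$.

First, for every $e'$ up to and including $e$,
$$Y_{e'}\ge(1-6\theta)B_s+\theta\Gamma_{e'}.\tag{13}$$
This holds for $\circ$. For the inductive step, combine $Y\ge B_s$ and (13) for the predecessors of $e'$, with weights $1/3$ and $2/3$. This gives
$$\nu_{e'}Y\ge(1-4\theta)B_s+\tfrac23\theta\,\nu_{e'}\Gamma.$$
Substituting into (11) proves (13), because $1-2\theta\ge3/4$. Since $Y_e<B_s$, (12) and (13) imply
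$$X_e<18B_s\le36B.\tag{14}$$

Second, (11) and $Y_e<B_s$ give
$$\nu_e(Y-B_s)<\frac{2\theta}{1-2\theta}B_s\le6\theta B.$$
Every term in this average is nonnegative. Steps in sessions before $s-N$ have $Y-B_s\ge BN/T\ge120\,\theta B$. Since $B\le1/36$, also $Y_\circ-B_s\ge1-2B\ge120\,\theta B$. Their total mass is therefore at most $1/20$. Lemma 2 gives $X_e\ge36B$, contradicting (14).

The claim follows. Hence every global model has $y\ge B$, and so does $\hat{\boldsymbol w}$. In the original units,
$$\mathcal F(\hat{\boldsymbol w})-\mathcal F^*\ge\frac\mu2(\rho\eta\mathcal VB)^2\ge\frac38L\eta^2\mathcal V^2B^2.$$
Since $N\le120(\theta T+N_0)$ and $p\ge1$, the theorem follows. ∎

### A.2 Proof of Theorem 2

Translate so that $\boldsymbol w^*=0$, and put $\boldsymbol g_i=\nabla\mathcal F_i(0)$. Then $\sum_i\boldsymbol g_i=0$.

We use Chung's lemma [17] in the following form. If $a>n>0$, $b\ge0$, and a nonnegative sequence satisfies
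$$f_{r+1}\le\Big(1-\frac{a+o(1)}r\Big)f_r+\frac{b+o(1)}{r^{n+1}},$$
then $\limsup_r r^nf_r\le b/(a-n)$.

**Part (a).** Here $O(\cdot)$ hides constants independent of $r$ and of the random orders. Fix a large $r$, and write
$$t=rm,\qquad\boldsymbol x=\boldsymbol x_r,\qquad h=h_r=m\eta\alpha_t=\frac4{\mu r}+O(r^{-2}),\qquad\epsilon=\frac{\|\boldsymbol x\|}r+\frac1{r^2}.$$
The increments of the global model are
$$D_n=\boldsymbol w_{n+1}-\boldsymbol w_n=\alpha_n(\boldsymbol v_n-\boldsymbol w_n)-\eta\alpha_n\nabla\mathcal F_{i_n}(\boldsymbol v_n).\tag{15}$$
All models are bounded. Hence $\boldsymbol w_{t+n}$ and $\boldsymbol v_{t+n}$ lie within $O(1/r)$ of $\boldsymbol x$ for $|n|\le2m$, and
$$D_{t+n}=-\frac hm\boldsymbol g_{i_{t+n}}+O(\epsilon).\tag{16}$$

We need two standard facts. First, let $\pi$ be a uniformly random permutation. Since $\sum_i\boldsymbol g_i=0$, the vectors at two distinct positions have nonpositive expected inner product. Thus
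$$\mathbb E\Big\|\sum_j\lambda_j\boldsymbol g_{\pi(j)}\Big\|^2\le\mathcal V^2\sum_j\lambda_j^2\qquad\text{for }\lambda_j\ge0.\tag{17}$$
Second, convexity and smoothness at $\boldsymbol v$ give
$$\langle\nabla\mathcal F_i(\boldsymbol v),\boldsymbol x\rangle\ge\mathcal F_i(\boldsymbol x)-\mathcal F_i(0)-\frac L2\|\boldsymbol v-\boldsymbol x\|^2.\tag{18}$$

With $f_r=\mathbb E\|\boldsymbol x_r\|^2$, we will prove for each schedule that
$$f_{r+1}\le f_r-2h_r\,\mathbb E[\mathcal F(\boldsymbol x_r)-\mathcal F^*]+Wh_r^3+O(f_rr^{-2}+r^{-4}),\tag{19}$$
for a constant $W$ specified below.

*Schedule I.* We have
$$\boldsymbol x_{r+1}-\boldsymbol x=\sum_{|n|<m}c_nD_{t+n},\qquad c_n=1-|n|/m.$$
On each residue class modulo $m$, $\sum c_n=1$ and $\sum nc_n=0$.

The difference $\boldsymbol v_{t+n}-\boldsymbol w_{t+n}$ is a fixed linear combination of the preceding $\tau-1$ increments. For each shift $j$, we have $\sum_nc_n\boldsymbol g_{i_{t+n-j}}=0$. By (16) and $\alpha_{t+n}=\alpha_t+O(r^{-2})$, the first terms of (15) contribute $O(\epsilon/r)$ in total.

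Next, $\alpha_{t+n}=\alpha_t+n\alpha'+O(r^{-3})$, with $\alpha'=O(r^{-2})$. Since $\sum nc_n=0$ for each device, replacing $\alpha_{t+n}$ by $\alpha_t$ in the second terms of (15) changes the sum by $O(r^{-3})$. Therefore
$$\boldsymbol x_{r+1}=\boldsymbol x-hG+O(\epsilon/r),\qquad G=\frac1m\sum_{|n|<m}c_n\nabla\mathcal F_{i_{t+n}}(\boldsymbol v_{t+n}).$$
As $hG=O(\epsilon)$ and $\|\boldsymbol x\|/r\le\epsilon$,
$$f_{r+1}\le f_r-2h\,\mathbb E\langle G,\boldsymbol x\rangle+O(\mathbb E\epsilon^2).\tag{20}$$

Let $|t'-t|<m$. Each increment of $\bar{\boldsymbol w}$ averages $m$ consecutive increments of $\boldsymbol w$, so (16) gives $\bar{\boldsymbol w}_{t'}-\boldsymbol x=O(\epsilon)$. Moreover,
$$\boldsymbol v_{t'}-\bar{\boldsymbol w}_{t'}=\sum_{j=\tau}^{m-1}\frac{m-j}mD_{t'-j}.$$
This sum involves $k$ distinct devices, with coefficients in $[0,k/m]$. By (16) and (17),
$$\mathbb E\|\boldsymbol v_{t'}-\boldsymbol x\|^2\le2(h/m)^2\mathcal V^2\varphi^2+O(\mathbb E\epsilon^2).$$
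Together with (18) and (20), this proves (19) with $W=2L\mathcal V^2\varphi^2/m^2$.

*Schedule II.* Now put
$$G=\frac1m\sum_{j=0}^{m-1}\nabla\mathcal F_{i_{t+j}}(\boldsymbol v_{t+j}),\qquad Q=\frac1m\sum_{j=0}^{m-1}\|\boldsymbol v_{t+j}-\boldsymbol x\|^2.$$
By (15) and (16),
$$\boldsymbol x_{r+1}=\boldsymbol x-hG+\Xi+O(\epsilon/r),$$
where $\Xi$ is a linear combination of the $\boldsymbol g_{i_{t+j}}$ with deterministic $O(r^{-2})$ coefficients. The order is drawn afresh, so $\mathbb E[\Xi\mid\boldsymbol x]=0$. Hence (20) holds again.

Only the $k$ indices $j\ge\tau$ contribute to $Q$. For these,
$$\boldsymbol v_{t+j}-\boldsymbol x=\frac hm\sum_{n=j}^{m-1}\boldsymbol g_{i_{t+n}}+O(\epsilon).$$
By (17), $\mathbb EQ\le2(h/m)^2\mathcal V^2k^2/m+O(\mathbb E\epsilon^2)$.

Inequality (18) gives $\langle G,\boldsymbol x\rangle\ge\mathcal F(\boldsymbol x)-\mathcal F^*-LQ/2$. Alternatively, Cauchy–Schwarz gives $\|G-\nabla\mathcal F(\boldsymbol x)\|^2\le L^2(k/m)Q$. Strong convexity and Young's inequality then give
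$$\langle G,\boldsymbol x\rangle\ge\mathcal F(\boldsymbol x)-\mathcal F^*-\frac{L^2k}{2\mu m}Q.$$
The better of these two bounds proves (19), with the previous $W$ multiplied by $\min\{m/k,L/\mu\}$.

*Solving the recursion.* Since $\mathcal F(\boldsymbol x)-\mathcal F^*\ge\mu\|\boldsymbol x\|^2/2$, Chung's lemma applied to (19) gives $\limsup r^2f_r\le32W/\mu^3$. Summing (19) over $R/2\le r<R$ then yields
$$2\sum_rh_r\,\mathbb E[\mathcal F(\boldsymbol x_r)-\mathcal F^*]\le\frac{(128+96)W}{\mu^3R^2}+o(R^{-2}).$$
Here $2\sum_rh_r\to8\ln2/\mu$. By convexity, the expected output error is at most $41W/(\mu^2R^2)+o(R^{-2})$. Since $mR/T\to1$, part (a) follows.

**Part (b).** In Schedule III, the global model after $j$ uploads of a cycle is
$$\frac{(1-m\varepsilon)\boldsymbol x+\varepsilon\,(\text{sum of these uploads})}{1-(m-j)\varepsilon}.\tag{21}$$
Let $\boldsymbol v^{(0)}=\boldsymbol w$ and $\boldsymbol v^{(n+1)}=(1-\varepsilon)\boldsymbol w+\varepsilon S_m(\boldsymbol v^{(n)})$. The device computes $\boldsymbol v^{(1)},\dots,\boldsymbol v^{(q)}$, and the final aggregation produces $\boldsymbol v^{(q+1)}$. By (21),
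$$\boldsymbol v^{(n+1)}=(1-m\varepsilon)\boldsymbol x+\varepsilon\sum_{i<m}S_i(\boldsymbol x)+\varepsilon S_m(\boldsymbol v^{(n)}).$$
Since $\sum_iS_i(0)=0$ and each $S_i$ is $(1-\theta)$-Lipschitz,
$$\|\boldsymbol v^{(n+1)}\|\le(1-m\varepsilon\theta)\|\boldsymbol x\|+\varepsilon\big(\|\boldsymbol v^{(n)}\|-\|\boldsymbol x\|\big)_+.$$
Similarly, (21) and $\|S_m(0)\|\le\eta\mathcal V$ give $\|\boldsymbol v^{(0)}\|\le\|\boldsymbol x\|+2\varepsilon\eta\mathcal V$. By induction,
$$\|\boldsymbol v^{(q+1)}\|\le(1-m\varepsilon\theta)\|\boldsymbol x\|+2\varepsilon^{q+2}\eta\mathcal V.\tag{22}$$

In the $r$-th cycle, take $\varepsilon=\min\{1/m,\ (q+2)/(m\theta r)\}$. Chung's lemma gives $\|\hat{\boldsymbol w}\|=O(R^{-q-1})$, and smoothness gives the error $O(T^{-2q-2})$.

If merging is unlimited, take $\varepsilon=1/m$ and use $T$ merges in each cycle. Iterating (22) gives $\|\hat{\boldsymbol w}\|\le(1-\theta)^R\|\boldsymbol w_0\|+2^{-T}\mathcal V/\mu$.

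**Part (c).** With $\varepsilon=1/m$, (21) shows that each cycle maps $\boldsymbol x$ to $\boldsymbol x-\eta\nabla\mathcal F(\boldsymbol x)$. This map contracts distances by the factor $1-\theta$, and smoothness gives the stated bound. ∎
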